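\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\HH}{\mathbb H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\T}{\mathsf T}
\newcommand{\sP}{\mathsf P}
\newcommand{\sL}{\mathsf L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{Spectral Rigidity and Long--Range Level Statistics of the
$k$--Body Embedded Gaussian Unitary Ensemble at Fixed Particle Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $m$ spinless Fermions in $l$ single--particle states with a
Gaussian random $k$--body interaction of unitary symmetry. The integers
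$2\le k<m$ are fixed, $l\to\infty$, and we put $N=\binom lm$,
$n=\binom lk$. We prove three statements on the bulk of the spectrum.
First, the staircase function of a single realization stays within
$N^{o(1)}$ of its own smoothing on the scale $N^{-\varepsilon}$.
Second, once this smooth part is subtracted, smooth counts of about $L$
levels are asymptotically Gaussian with the Dyson--Mehta variance, for
all $N^\varepsilon\le L\le N^{1-2\varepsilon}$. Third, without the
subtraction the variance has a further term proportional to $(L/n)^2$,
so that the Dyson--Mehta value holds precisely for $L\ll n$. No
relation between $2k$ and $m$ is assumed. In particular the long--range
fluctuations are not Poissonian, however large the fixed number $m$ is.
\end{abstract}

\section{Introduction}

Random--matrix theory predicts that the spectrum of a complex quantum
system is stiff. In the Gaussian unitary ensemble (GUE), a smooth count
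of $L$ consecutive levels has a variance which does not grow with
$L$~\cite{DM}. For independent levels the variance is proportional to
$L$. Nuclei and atoms, however, have only few--body forces, and their
Hamiltonians contain far fewer parameters than a GUE matrix. The
embedded ensembles of Mon and French~\cite{MF} model this situation.
Such a matrix of dimension $N\asymp l^m$ depends on $n^2\asymp l^{2k}$
random variables. For $2k<m$ there are fewer variables than levels.

Moment calculations and simulations have long suggested that each
spectrum consists of a smooth but random average and of canonical
fluctuations about that average~\cite{MF,Brody,Flores}. Benet, Rupp and
Weidenm\"uller~\cite{BRW} diagonalized the second moment of the
ensemble. From a saddle--point calculation they inferred Wigner--Dyson
fluctuations for $2k>m$. They also argued that the statistics changes
near $2k=m$ and becomes Poissonian for $k\ll m\ll l$.
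Srednicki~\cite{Sred} found a gap in the last argument and declared the
question open; see also the review~\cite{BW}. Later work gave low
moments of the limiting density~\cite{SM} and the convergence of norms
in related models of distinguishable particles~\cite{CY,CGV}. For the
Sachdev--Ye--Kitaev model, the separation of smooth and universal
fluctuations was studied by moments and numerically in Ref.~\cite{JV}.
The rigorous local law of Ref.~\cite{BC} for that model concerns scales
far above the level spacing.

In this paper we determine the long--range bulk fluctuations of the
unitary ensemble for all fixed $2\le k<m$. We prove the separation into
average and fluctuations with an error of $N^{o(1)}$ levels, show that
the remaining fluctuations are those of the GUE, and find the exact
scale on which the random average begins to dominate. For long--range
statistics, this establishes the conclusion of Ref.~\cite{BRW} for
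$2k>m$, extends it to $2k\le m$, and disproves the predicted transition
to Poisson statistics when $l\to\infty$ is taken first. We do not treat
the orthogonal ensemble, the spectral edges, windows with a bounded
number of levels, or finite filling.

Our method compares the second moment of the ensemble with that of the
GUE after both have been restricted to an energy shell. We first show
that the two agree on a shell of width $l^{-c}$. We then shrink the
shell almost to the level spacing, while its centre follows the
collective motion of the levels. Several tools come from elsewhere. The
near--orthogonality of tensor networks appears in
Refs.~\cite{Harrow,KMW}, and Fock--space bounds for Gaussian matrices
in Ref.~\cite{BKN}. The factorization~(\ref{mde}) goes back to
Lehner~\cite{Lehner}. The stability theory of such equations is due to
Ref.~\cite{AEK}, under a flatness assumption which fails here. We use
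the method of characteristics~\cite{HL,SW} and a hierarchy of resolvent
loops in the spirit of Refs.~\cite{CEH,YY}. Rigidity about a random
density is known at the edge of sparse matrices~\cite{HLY}.

The result is stated in Section~\ref{def}. Sections~\ref{lim} and
\ref{shell} treat the wide shell, and Section~\ref{desc} the descent to
small scales. The proof is completed in Section~\ref{fluc}, and
Section~\ref{con} has the conclusions. Two lemmas are proved in the
Appendices.

\section{Definitions and Main Result}
\label{def}

\subsection{Definitions}

The Hamiltonian
\begin{equation}
H=\sum_{j_1<\dots<j_k}\ \sum_{i_1<\dots<i_k}
v_{j_1\dots j_k;i_1\dots i_k}\,
a^\dagger_{j_1}\cdots a^\dagger_{j_k}a_{i_k}\cdots a_{i_1}
\end{equation}
acts on $\wedge^m\mathbb C^l$, of dimension $N=\binom lm$. Here $v$ is
a GUE matrix of dimension $n=\binom lk$ whose entries have variance
$k!/[\binom mk l^k]$. We show in Section~\ref{lim} that the normalized
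level density converges to a continuous function $\varrho$. The
\emph{bulk} is the set where $\varrho>0$.

Let $E_i$ be the eigenvalues and $\mathcal N(x)=\#\{i:E_i\le x\}$. Fix
a real even function $\varphi$ whose Fourier transform
$\hat\varphi(\omega)=\int\varphi(x)e^{-i\omega x}dx$ is smooth, has
compact support, and equals one near zero. With
$\varphi_\Delta(x)=\varphi(x/\Delta)/\Delta$, the smoothed staircase is
\begin{equation}
\mathcal N_{\rm sm}=\mathcal N*\varphi_\Delta,\qquad
\Delta=N^{-\varepsilon}.
\end{equation}
For real $f\in C_c^\infty(\mathbb R)$ we put
\begin{equation}
X_L=\int f\Big(\frac{N(x-E)}{L}\Big)d\mathcal N(x),\qquad
\Sigma^2(f)=\frac1{4\pi^2}\int|\omega|\,|\hat f(\omega)|^2d\omega .
\end{equation}
The second expression is the Dyson--Mehta variance. Replacing
$\mathcal N$ by $\mathcal N_{\rm sm}$ defines $X_L^{\rm sm}$.

\begin{theorem}\label{main}
Fix $2\le k<m$ and $0<\varepsilon<1/3$, and let $l\to\infty$.

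(a) For every compact subset $I$ of the bulk, all $\vartheta,A>0$, and
all large $l$,
\[
\mathbb P\Big(\sup_{x\in I}|\mathcal N(x)-\mathcal N_{\rm sm}(x)|
>N^\vartheta\Big)\le N^{-A}.
\]

(b) Let $E$ lie in the bulk and
$N^\varepsilon\le L\le N^{1-2\varepsilon}$. Then $X_L-X_L^{\rm sm}$
converges, in law and with all moments, to a centred Gaussian of
variance $\Sigma^2(f)$.

(c) There is $\varsigma(E)>0$, depending only on $E,k,m$, such that for
$E,L$ as in (b) and $\int f\ne0$,
\begin{equation}\label{cross}
\Var X_L=(1+o(1))\Big[\Sigma^2(f)
+\varsigma(E)^2\Big(\int f\Big)^2\frac{L^2}{n^2}\Big].
\end{equation}
Moreover, $(X_L-\E X_L)/\sqrt{\Var X_L}$ is asymptotically standard
normal.
\end{theorem}

\subsection{Elementary Facts}

Constants $c,C$ may depend on all fixed parameters. We write
$x\lesssim y$ for $x\le(\log N)^Cy$. An event is \emph{overwhelming} if
its complement has probability $O(N^{-A})$ for every $A$. We write
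$x\prec y$ if $|x|\le N^\vartheta y$ is overwhelming for every
$\vartheta>0$. All our variables have polynomially bounded moments and
H\"older constants. We may therefore discard the complements of
overwhelming events in averages, and make bounds uniform in continuous
parameters by means of a net. All estimates are uniform for $E$ in
compact subsets of the bulk.

We use Gaussian isoperimetry, hypercontractivity, and the equivalence
of all moments of a Banach--valued Gaussian polynomial of fixed
degree~\cite{LT}. We also use the bound
$\E\|X\|\lesssim\|\E X^2\|^{1/2}$ for centred Hermitean Gaussian
matrices of dimension $N$~\cite{Tropp}.

We call the factors of $(\mathbb C^l)^{\otimes m}$ \emph{sites}. The
normalized trace is $\tau$ on this space and $\av{\cdot}$ on an
antisymmetric space, and $\|\cdot\|_2$ is the associated norm. The
normalized partial trace over the sites $S$ is $\T_S$. The projections
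$\sP$ and $\sP'$ antisymmetrize all sites and the sites $2,\dots,m$,
respectively.

Let $V$ be a GUE matrix on $k$ sites with entries of variance $l^{-k}$.
Let $e$ run over the $w_0=m!/(m-k)!$ ordered $k$--tuples of distinct
sites, and let $V_e$ be $V$ acting on $e$. Then $H$ has the law of the
restriction of
\[
\HH=w_0^{-1/2}\sum_eV_e
\]
to the range of $\sP$, and this restriction equals
$\sqrt{w_0}\,\sP V_e\sP$. We write $H=A_g=\sum_\beta g_\beta A_\beta$
with a standard Gaussian vector $g$. For an independent copy $B$ of
$H$, the covariance of $V$ gives
\begin{equation}\label{cov}
\begin{gathered}
\cS[X]:=\E\,BXB=w_0\,\sP\T_e[X]\sP,\qquad \|\E\,B\otimes B\|\le C/n,\\
\E\,B\av{XB}=c_l\,n^{-2}\,\sP\T_{e^c}[X]\sP,\qquad c_l\asymp1,
\end{gathered}
\end{equation}
where $X=\sP X\sP$. Since $k<m$, we may take $1\in e^c$. Hence
\begin{equation}\label{grad}
\E|\av{XB}|^2\le Cn^{-2}\|\T_1X\|_2^2,\qquad
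\av{A_u^2}\le Cn^{-2}|u|^2 .
\end{equation}
Finally, $W$ denotes a GUE matrix of dimension $N$ with
$\E\,WXW=\av X$. Up to a factor $1+O(1/l)$ it is the case $k=m$ of the
same construction.

\section{The Limit $l\to\infty$}
\label{lim}

\subsection{Networks}

Take finitely many independent GUE matrices $V^c$, among them $V$. Each
acts on between one and $m$ sites and is normalized like $V$. We call
$c$ the colour. A barred operator is the corresponding right
multiplication on matrices; it acts on $m$ further sites
$\bar1,\dots,\bar m$. Let $\Pi_{ij}$ project the sites $i,\bar j$ onto
their $U(l)$--invariant vector.

Let $\cK_l$ be the space of $U(l)$--equivariant functions $\psi$ of the
$V^c$ with values in the operators on all $2m$ sites, with squared norm
$\E\,\tau(\psi^*\psi)$. Put $\Omega=1$. Equivariant random operators
act on $\cK_l$ by left multiplication. In the grading by Wick
polynomials, $V^c_e=\ell_e^c+\ell_e^{c*}$, where $\ell^c_e$ raises the
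degree by one.

By Schur--Weyl duality, the part of degree $j$ is spanned by
\emph{networks}. A network has $j$ vertices, each a factor $V^c$, and
lines which contract all vertex legs and external legs in pairs. With
labelled vertices, networks correspond to permutations $\pi$ of
$r=O(j+1)$ objects. Their normalized Gram matrix is
$l^{{\rm cycles}(\pi^{-1}\pi')-r}$. Its row sums are
$\prod_{i<r}(1+i/l)$, so it equals $1+O(r^2/l)$ in norm for $r^2\le l$.
This remains true after symmetrization in the labels.

Let $\cK$ be the Hilbert space which has the unlabelled networks as an
orthonormal basis. The operator $\ell_e^c$ inserts a vertex next to the
sites $e$. That vertex is fixed by all automorphisms of the new
network, so insertion is an isometry of $\cK$ which does not depend on
$l$. Permutations of sites permute the networks. The range of
$\Pi_{ij}$ is spanned by the networks in which a line joins $i$ to
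$\bar j$. Taking the polar part of the natural map $\cK\to\cK_l$, we
obtain:
\begin{quote}
(N) On vectors of degree at most $d\ll\sqrt l$, and after a unitary
identification, each of these operators and its adjoint differ by
$O(d^2/l)$ from their counterparts on $\cK$.
\end{quote}

On $\cK$, the adjoint $\ell_e^{c*}$ removes a vertex of colour $c$
attached to the sites $e$ in the right order, and gives zero if there
is none. Thus, for unbarred tuples,
\begin{equation}\label{rel}
\ell_e^{c*}\ell_f^{c'}=\delta_{cc'}\delta_{ef}\ \ (e\cap f\ne\emptyset),
\qquad
[\ell_e^{c},\ell_f^{c'}]=[\ell_e^{c*},\ell_f^{c'}]=0\ \
(e\cap f=\emptyset).
\end{equation}
Every word can therefore be ordered as
$\ell\cdots\ell\,\ell^*\cdots\ell^*$. Joining the $i$th row leg of each
vertex to its $i$th column leg links the lines into \emph{strands}.
Insertions and removals do not change which external legs are joined by
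a strand.

At finite $l$ we have $\T_S[X]=\ell_S^{0*}X\ell_S^0$, and the average
of $V^0_eXV^0_f$ over $V^0$ is $\ell_e^{0*}X\ell_f^0$. Here the colour
$0$ is reserved for this one operation and does not occur in the
vectors on which we act. We adopt the same formulas on $\cK$. By
Eq.~(\ref{rel}), $\T_S$ then deletes the ordered words which meet $S$,
and the average vanishes for $e\neq f$. Following strands, we see that
$\T_S[X\pi]=0$ for a word $X$ if the permutation $\pi$ moves a site of
$S$. Thus, on $\cK$,
\begin{equation}\label{anti}
\cS=w_0^{-1}\sum_e\T_e,\quad
\frac{\tau(X\sP)}{\tau(\sP)}=\frac{\tau(X\sP')}{\tau(\sP')}=\tau(X),
\quad \T_1[X\sP]=\frac1m\T_1[X]\sP'.
\end{equation}

\subsection{Elimination of One Particle}

In this subsection we work on $\cK$. Put $G=(\HH-z)^{-1}$,
$M=\T_1[G]$ and $\mu(z)=\tau(G)$. Let $\mathfrak B$ be the
$C^*$--algebra generated by the unbarred $\ell^c_f$ with $1\notin f$.
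Then $\HH=h+\sL+\sL^*$, with $h\in\mathfrak B$ and
$\sL=w_0^{-1/2}\sum_{e\ni1}\ell_e$. For $X\in\mathfrak B$,
Eq.~(\ref{rel}) gives
\[
\sL^*X\sL=\cS_1[X]:=w_0^{-1}\sum_{e\ni1}\T_e[X].
\]
At finite $l$ we define $\cS_1[X]=(k/w_0)\sum_{f,f'}\E\,V^0_fXV^0_{f'}$,
where $f,f'$ are ordered $(k-1)$--tuples in $\{2,\dots,m\}$. On $\cK$
this reduces to the previous formula. On $\wedge^{m-1}\mathbb C^l$ it
is a multiple of the second moment of the embedded ensemble of rank
$k-1$.

For large $|z|$, the equation $X=(h-z-\cS_1[X])^{-1}$ has a small
solution in $\mathfrak B$, and
$G=(1+X\sL)^{-1}X(1+\sL^*X)^{-1}$. Since
$\ell_1^{0*}\mathfrak B\sL=0$, the Neumann series give $X=M$. By
analytic continuation we obtain, for all non--real $z$,
\begin{equation}\label{mde}
M^{-1}=h-z-\cS_1[M],\qquad \HH-z=(1+\sL^*M)(M^{-1}+\sL).
\end{equation}
Let indices $1,2$ on $G$ and $M$ refer to two spectral parameters. The
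same series show, for $Y\in\mathfrak B$, that
\begin{equation}\label{two}
\T_1[G_1YG_2]=M_1ZM_2,\qquad Z:=Y+\cS_1\T_1[G_1YG_2].
\end{equation}

We also need this identity for the map
$\Gamma=\Pi_{11}G_1\bar G_2\Pi_{11}$ itself. We have $\sL^*\Pi_{11}=0$,
and so the series give $\Pi_{11}G_1(1+\sL^*M_1)=\Pi_{11}M_1$. The
canonical commutation relations give
$[\ell_e^*,\bar\ell_f]=\prod_i\Pi_{e_if_i}$. On networks in which a
strand joins $1$ to $\bar1$, a term with $e_i=1$ survives only if
$f_i=1$. On these networks, therefore,
$[\sL^*,\bar\HH]=\Pi_{11}\cS_1$. It follows that
$\sL^*\bar G_2\Pi_{11}=-\bar G_2\Pi_{11}\cS_1\bar M_2$. With
$\mathcal C=M_1\bar M_2\Pi_{11}$ we conclude that
\begin{equation}\label{Gam}
\Gamma(1-\cS_1\mathcal C)=\mathcal C .
\end{equation}

Let $\eta=\im z>0$, $v=\im M$ and $w=\eta+\cS_1[v]$. Then
$v=MwM^*=M^*wM$. For $e\ni1$ put $m_e=\T_e[G]$ and $v_e=\im m_e$. We
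have $w\ge v_e/w_0$, so the Schwarz inequality gives
$w_0v_e\ge m_ev_em_e^*$ and $w_0v_e\ge m_e^*v_em_e$. Hence
$\|v_e^{\pm1/2}m_ev_e^{\mp1/2}\|\le\sqrt{w_0}$. By the three--lines
theorem and by symmetry,
\begin{equation}\label{weg}
\|\T_e[G]\|\le\sqrt{w_0},\qquad \|\T_e|G|\,\|\le C\log(2+1/\eta)
\end{equation}
for every $e$. The second bound follows from the first and from
\begin{equation}\label{abs}
|G(x+i\eta)|\le C\int_\eta^\infty\im G(x+iy)\,\frac{dy}y .
\end{equation}
Put $Q=|G|^{1/2}$. For a colour $c$ other than that of $V$ we obtain
$\|\sqrt\eta\,Q\ell_e^cQ\|^2\le C\log(2+1/\eta)$.

\subsection{Return to Finite $l$}

Put $\epsilon_0=l^{-1/1000}$. An \emph{expression} is obtained by a
fixed number of sums, products, partial traces and averages over
reserved colours from the following operators and their barred
versions:
\begin{itemize}
\item the $V_e^c$, the $\Pi_{ij}$, and the permutations of sites;
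\item functions $F(\HH)$, with $F$ analytic and bounded by $C$ for
$|\im z|<\epsilon_0/2$;
\item the operators $\sqrt\eta\,QV_e^cQ$ just considered, with
$\eta\ge\epsilon_0$.
\end{itemize}
An expression $X$ has a counterpart $X_\infty$ on $\cK$, and
$\|X_\infty\|\lesssim1$. We call an event \emph{very likely} if its
complement has probability $O(\exp(-l^{1/50}))$.

\begin{lemma}\label{transfer}
(i) Very likely $\|X\|\le2\|X_\infty\|+l^{-1/2}$.

(ii) If $X_\infty$ has norm at most $x$ on vectors of degree at most
$l^{1/200}$, then $\|X\|\prec x+l^{-1/2}$.

(iii) If $X=X^*\le x$ very likely, where $x\geq0$, then
$(\psi,X_\infty\psi)\le x+l^{-1/2}$ for unit vectors of degree at most
$l^{1/100}$.
\end{lemma}

\begin{proof}
Very likely all $\|V^c\|\le3$. Replace each $F$ by its Chebyshev
approximation of degree $\epsilon_0^{-2}$ on a large fixed interval.
This changes $X$ and $X_\infty$ by $O(e^{-l^c})$. The new expression
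changes degrees by at most $C\epsilon_0^{-2}$. The Chebyshev expansion
shows that each polynomial is operator Lipschitz with constant
$C\epsilon_0^{-6}$. By (N), therefore, $X$ and $X_\infty$ differ by
$O(l^{-3/4})$ on vectors of degree at most $l^{1/20}$.

We have $\E\|X\|^{2q}\le l^{2m}(\Omega,(X^*X)^q\Omega)$, and only
degrees up to $Cq\epsilon_0^{-2}$ enter. Taking $q\approx l^{1/40}$
proves (i). Taking $q$ large and fixed proves (ii). For (iii),
hypercontractivity bounds the contribution of the exceptional event to
$(\psi,X\psi)$ by $\exp(Cl^{1/100}-cl^{1/50})$.
\end{proof}

We apply the lemma to expressions multiplied by at most
$\epsilon_0^{-100}$. In particular,
Eqs.~(\ref{anti}), (\ref{two}), (\ref{Gam}) and the first of
Eqs.~(\ref{mde}) very likely hold at finite $l$ with an error
$l^{-1/3}$ in norm. The same is true of the bounds~(\ref{weg}), with
other constants. For Eq.~(\ref{Gam}) the norm is that of a map on
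\emph{all} matrices, with respect to $\|\cdot\|_2$.

The next lemma is where $k\ge2$ is needed. It is proved in
Appendix~\ref{appA}. We put $M_+=M$ and $M_-=M^*$.

\begin{lemma}\label{stab}
Let $|z|\le C$, $\eta\ge\epsilon_0$ and $\im\mu(z)\ge c$. Very likely
the following holds on $\wedge^{m-1}\mathbb C^l$. We have
$\|M\|+\|w^{-1}\|\lesssim1$. For all signs $s,t$ and all matrices $Z$,
with $Y=Z-\cS_1[M_s^*ZM_t]$,
\begin{equation}\label{stabb}
\|Z\|\lesssim\|Y\|+\delta_{st}\,|\av{vY}|/\eta .
\end{equation}
The same inequality holds for $\|\cdot\|_2$.
\end{lemma}

With $Y=1$, Eq.~(\ref{two}) reads $\partial_zM=MZM$, where
$Z-\cS_1[MZM]=1$. We apply the lemma to this equation and to its
derivative, and find $\|\partial_zM\|+\|\partial_z^2M\|\lesssim1$. Now
choose $l\approx\eta^{-1000}$ and use Eq.~(\ref{anti}). On $\cK$, the
first two derivatives of $M\Omega$ and $M^*\Omega$ are then bounded by
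a power of $\log(2+1/\eta)$ wherever $\im\mu\ge c$. This bound is
integrable in $\eta$. For every $c>0$, therefore, $\max(\im\mu,c)$
extends continuously to the real axis. Hence $\mu$ is the Stieltjes
transform of a continuous density $\varrho$, and
\begin{equation}\label{C1}
M\Omega\ \hbox{and}\ M^*\Omega\ \hbox{are $C^1$ up to the real axis
in the bulk.}
\end{equation}
By Eq.~(\ref{anti}), $\varrho$ is the limiting level density.

\subsection{Operators on the Energy Shell}

\begin{lemma}\label{eth}
Let $z$ be as in Lemma~\ref{stab}. Let $\eta Y$ be an expression which
acts on the sites $2,\dots,m$ and commutes with their permutations.
Assume $Y_\infty\in\mathfrak B$, $\|Y_\infty\|\lesssim1$, and
$\tau(Y_\infty\im G)=0$. Then $\eta\|\sP QYQ\sP\|\prec\eta^{1/4}$.
\end{lemma}

\begin{proof}
Eq.~(\ref{two}) supplies solutions $Z_{st}$ of
$Z-\cS_1[M_s^*ZM_t]=Y$. At finite $l$ we have $|\av{vY}|\le\eta$, so
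Lemma~\ref{stab} gives $\|Z_{st}\sP'\|\lesssim1$. By
Lemma~\ref{transfer}(iii), this bound and the lower bound on $w$ hold
on $\cK$ for vectors in the range of $\sP'$ of degree at most
$l^{1/100}$.

Let $u=\eta G\psi$, where $\psi=\sP'\psi$ is a unit vector of degree at
most $l^{1/200}$. Since $\eta\le w\le C$, the Neumann series for
$w^{-1}$ needs only $\epsilon_0^{-2}$ terms. All vectors below thus
have degree at most $l^{1/100}$, up to errors $O(e^{-l^c})$. Put
\[
R_\pm=M_\pm\sL,\qquad u_\pm=\pm(2iw)^{-1}(M_\mp^{-1}+\sL)u .
\]
Then $u=u_++u_-$ and $\|u_\pm\|\lesssim1$. Eq.~(\ref{mde}) gives
$\|(1+R_\pm^*)wu_\pm\|\le C\eta$. Also $R_\pm^*wR_\pm=w-\eta\le w$.
Therefore
\[
\|w^{1/2}(1+R_\pm)u_\pm\|^2\le
2\re\big(u_\pm,(1+R_\pm^*)wu_\pm\big)\lesssim\eta .
\]
For a second such vector $u'$ it follows that
\[
|(u_s,Yu_t')|=|(u_s,Z_{st}u'_t)-(R_su_s,Z_{st}R_tu'_t)|
\lesssim\sqrt\eta .
\]
Lemma~\ref{transfer}(ii) now gives
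$\eta^2\|\sP|G|Y|G|\sP\|\prec\sqrt\eta$. We interpolate this with
$\|Y\|\prec1$ by the three--lines theorem.
\end{proof}

\section{The Second Moment on the Energy Shell}
\label{shell}

Fix $E$ in the bulk. Let $\eta_0=l^{-c_0}$, where $0<c_0\le1/1000$ is
so small that $\eta_0^5\ge\Delta$, and put $y_*=\sqrt{\eta_0}$. With
$G=G(E+i\eta_0)$ on $\cK$, define $\mu_0=\tau(G)$, $\rho=\im\mu_0$, and
real numbers $\kappa,\gamma$ by
\begin{equation}\label{kappa}
\kappa\mu_0+\gamma=\tau(\im G\;\cS[G])/\rho .
\end{equation}
By Eqs.~(\ref{anti}) and (\ref{weg}), $1\le\kappa\le C$ and
$|\gamma|\le C$. For a quadratic function $\phi$ we put
\[
\DD\,\phi(X)=\E\,\phi(B)-\kappa\,\E\,\phi(W).
\]

From now on $K$ is a Hermitean matrix on $\wedge^m\mathbb C^l$, and
$N^{-1+\delta}\le\eta\le\eta_0$ for a fixed small $\delta>0$. We write
\[
G(y)=(K-iy)^{-1},\quad G=G(\eta),\quad Q=|G|^{1/2},\quad
P=\eta|G|,\quad D=N\eta ,
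\]
where $\eta\le|y|\le\eta+y_*$ unless stated otherwise. We centre and
rescale a matrix $X$ on the shell by
\[
b(X)=\frac{\av{X\im G}}{\av{\im G}},\qquad X^\circ=X-b(X),\qquad
\tilde X=\sqrt\eta\,QX^\circ Q .
\]
Put $\|b\|=\sup_{|u|=1}|b(A_u)|$ and
$\sigma=\sup_{|u|=1}\|\tilde A_u\|$. A \emph{block} is a matrix
\[
\mathcal B=\DD\big[\tilde XU_0\tilde X_1U_1\cdots\tilde X_jU_j
\tilde X\big]-\delta_{j0}\,\gamma P,\qquad U_i=Q^{-2}G(y_i),
\]
where $X_1,\dots,X_j$ are independent copies of $B$ or $W$. We define
$\Lambda_J$ as the supremum of
\begin{equation}\label{Lam}
\|\DD\,\tilde X\otimes\tilde X\|,\quad
\|\DD\,\tilde X\otimes\tilde X^T\|,\quad
\E\|\mathcal B\|,\quad|\av{G(y)}-\mu_0|,\quad\sqrt\sigma ,
\end{equation}
over $y>0$ and all blocks with $j\le J$. We call $K$ \emph{regular} if
$\|K\|\le\log N$ and $\|\cS[|K-i\eta_0|^{-1}]\|\le\log^2N$. By
Eq.~(\ref{weg}), it is overwhelming that $H-x$ is regular for all
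$|x|\le C$.

\begin{proposition}\label{init}
For $K=H-x$, $|x-E|\le C\eta_0$ and $\eta=\eta_0$ we have
$\Lambda_J\prec\eta_0^{1/6}$ for every $J$, and
$\|\T_1[\sP|G|]\|\prec1$.
\end{proposition}

\begin{proof}
Lemma~\ref{stab} and Eq.~(\ref{abs}) give $\|\T_1[|G|]\sP'\|\prec1$ for
the resolvent of $\HH$. This proves the last claim. By
Eq.~(\ref{cov}), the first and last entries of (\ref{Lam}) are
negligible, and so is the centring. The fourth entry is $O(y_*)$ by
Eqs.~(\ref{anti}) and (\ref{C1}).

A block equals $\eta Q(\cS[X]-\kappa\av X-\delta_{j0}\gamma)Q$, with
$X=QU_0\tilde X_1\cdots U_jQ$. By Eq.~(\ref{anti}) we may replace
$\cS[X]$ by $(m/k)\sP Y\sP$, where $Y=\cS_1\T_1[X]$. Eq.~(\ref{weg})
gives $\|Y_\infty\|\lesssim1$. Lemma~\ref{eth} therefore replaces
$\cS[X]$ by the number $\tau(\im G\,\cS[X])/\tau(\im G)$, computed on
$\cK$. For $j\ge1$ this number and $\tau(X)$ vanish, since a colour
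occurs only once. For $j=0$ the three scalars cancel up to $O(y_*)$, by
Eqs.~(\ref{C1}) and (\ref{kappa}).

The second entry of (\ref{Lam}) is the norm of
$Z\mapsto\DD\,\tilde XZ\tilde X$ with respect to $\|\cdot\|_2$. For $Y$
acting on $\wedge^{m-1}\mathbb C^l$ put
$\mathcal JY=\sqrt\eta\,Q\sP Y\sP Q$. Suppose $\av{vY}=0$. Then
Eqs.~(\ref{Gam}) and (\ref{stabb}) give
$\tau(\im G\,Y\im G\,Y^*)\prec\|Y\|_2^2$. We combine this with
\[
|G|\le2\eta^{-1/3}\im G\;1(|K|\le\eta^{2/3})+\eta^{-2/3}1(|K|>\eta^{2/3})
\]
and with the bound on $\T_1|G|$, which handles the terms where one
energy lies outside the window. The result is
$\|\mathcal JY\|_2\prec\eta^{1/6}\|Y\|_2$. Moreover,
$\|\mathcal J1\|_2\asymp1$.

By Eq.~(\ref{cov}), the map $Z\mapsto\eta Q\cS[QZQ]Q$ has the form
$\mathcal J\mathcal A\mathcal J^*$ with $\|\mathcal A\|\le C$. Up to
$O_\prec(\eta^{1/6})$ it is thus a multiple of the rank--one map
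$Z\mapsto\eta Q^2\av{Q^2Z}$, which is the map belonging to $W$. Testing
with $Z=P$ and using Eq.~(\ref{kappa}) identifies the multiple as
$\kappa$.
\end{proof}

The next lemma is deterministic in $K$. We put $\chi=1(|K|\le y_*)$.

\begin{lemma}\label{basic}
Let $K$ be regular with $\Lambda_0\le\rho/2$, and let $X=B$ or $W$.

(i) $\tr P\lesssim D$, all moments of $\|\tilde X\|$ are $\lesssim1$,
and
\[
\|\E(1-\chi)\tilde X^2(1-\chi)\|\lesssim y_*,\qquad
\sigma^2\le\|\DD\,\tilde X\otimes\tilde X\|+C/D .
\]

(ii) If $K'=K+Z$ and $\zeta=\|QZQ\|\le N^{-c}$, then
$\Lambda_J'\lesssim\Lambda_J+\zeta$ and
$\|b'-b\|\lesssim\zeta\sigma\sqrt\eta$.
\end{lemma}

\begin{proof}
(i) Put $G_0=(K-i\eta_0)^{-1}$ and
$F_*=\int_\eta^{\eta+y_*}\im G(y)\,dy/y$. Then
\begin{equation}\label{near}
\chi|G|\le CF_*,\qquad(1-\chi)|G|\le C|G_0|,\qquad P\le\eta_0|G_0| .
\end{equation}
The first two bounds give $\av{|G|}\lesssim1$. Since
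$\E\,b(W)^2\le C/(N^2\eta)$, the GUE covariance yields
$\|\E\tilde W^2\|\lesssim1$ and $\|\E\tilde W\otimes\tilde W\|\le C/D$.
Regularity and $\E\,b(X)^2\le C/n$ give
$\|\E X^\circ|G_0|X^\circ\|\lesssim1$. Together with the third bound
in~(\ref{near}), this proves the claim on $1-\chi$. It also controls
the contribution of $|G_0|$ to $\E\tilde B^2$. The contribution of
$F_*$ is controlled by the blocks with $j=0$ and the bound for $W$.
Finally, $\sigma^2\le\|\E\tilde B\otimes\tilde B\|$, as one sees on
product vectors.

(ii) The Neumann series gives
$\|Q^{-1}(G'(y)-G(y))Q^{-1}\|\le2\zeta$ and $\im G'(y)\le2|G(y)|$ for
all $y\ge\eta$. By Eq.~(\ref{abs}), $\|Q'Q^{-1}\|\lesssim1$. Next,
$Q^{-1}\im G'\,Q^{-1}=U'PU'^*$ with $U'=Q^{-1}G'Q^{-1}$. This matrix
differs from its unprimed version by $\lesssim\zeta D$ in trace norm.
Hence, for every $X$,
\[
|b'(X)-b(X)|=|b'(X^\circ)|\lesssim\zeta\sqrt\eta\,\|\tilde X\| .
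\]
In particular $\sigma'\lesssim\sigma$. Inserting these bounds into the
other entries of (\ref{Lam}) completes the proof.
\end{proof}

\section{Descent to Small Energy Scales}
\label{desc}

\subsection{Diagrams}

An \emph{edge} of length $a$ is a product
$F=\eta^{a-1}G(y_1)\cdots G(y_a)$. It is \emph{long} if $a\ge2$, and
\emph{pure} if all $y_i$ have the same sign. Every long edge can be
\emph{reduced} to a combination, with bounded coefficients, of long
pure edges and of $\im G=\eta GG^*$. Indeed, the resolvent identity
shortens a mixed edge to length two, and for $y,y'>0$,
\[
(y+y')G(y)G(-y')=(y-\eta)G(y)G+2\eta\,GG^*+(y'-\eta)G^*G(-y').
\]
We always perform this reduction. A \emph{loop} is a trace
\[
D^{-1}\tr\big(F_1\sqrt\eta X_1^\circ\cdots
F_j\sqrt\eta X_j^\circ\big),\qquad j\ge1,
\]
with at least one long edge. We call the $X_i$ its \emph{letters}. A
\emph{defect} is $\av F$ for a long pure edge, or $\av{G(y)}-\mu_0$
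with $y>0$, or the conjugate of the latter.

A \emph{diagram} $\Psi$ is a product of loops, defects and factors
$\av{\im G}^{-1}$, with the letters paired into \emph{chords}. Each
chord is averaged with $\DD$. If a chord encloses nothing but one edge
of length one, then $\DD[X^\circ G(y)X^\circ]$ is understood with
$\gamma$ subtracted. Products and conjugates of diagrams are diagrams.

Let $p$, $c$, $d$ be the numbers of chords, loops and defects. We call
$p+d/2$ the \emph{order}. The \emph{rank} $r$ is the number of chords
in a spanning forest of the graph whose vertices are the loops. The
\emph{weight}
\[
\nu=p-c+\sum_{\rm pure\ edges}(a-1)
\]
is the explicit power of $\eta$; the sum includes the edges of defects.
We share the term $p$ equally among the letters. Each loop and each
defect then has non--negative weight. The only exception is the loop
with one letter and edge $\im G$, which vanishes identically. This is
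the purpose of the centring.

The following bounds are proved in Appendix~\ref{appB}.

\begin{lemma}\label{apriori}
Let $K$ be regular and $\Lambda_J\le\lambda=N^{-\alpha}$, $\alpha>0$.

(i) If $c'$ loops have at most $J$ letters, then
$\Psi\prec\lambda^{d+c'/4}$.

(ii) For each $R$ there are $J_R,p_R$ such that $\Psi\prec N^2\lambda^R$
whenever $J\ge J_R$ and $p\ge p_R$.

(iii) In the situation of Proposition~\ref{init},
$\Psi\prec(\eta_0n^2)^{-r}$.
\end{lemma}

We need three operations on loops.
\begin{itemize}
\item To \emph{detach} a letter is to replace $X$ by $-b(X)$. This
fuses its neighbours into the long edge $\eta FF'$. It also creates the
loop $D^{-1}\tr(\im G\sqrt\eta X)$ and a factor $-\av{\im G}^{-1}$.
\item Averaging two letters $W$ in one loop \emph{splits} that loop in
two, with coefficient one.
\item Averaging two letters $W$ in different loops \emph{merges} the
loops, with coefficient $D^{-2}$.
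\end{itemize}
Each resulting loop has a fused, and hence long, edge. A trace left
without letters equals $\av F$, which is a combination of a constant
and defects. Since $W^\circ=W-b(W)$, an average over two letters
$W^\circ$ gives at most one split, and otherwise merges.

\begin{lemma}\label{moments}
For all $J,q$ there is a combination $\Phi\ge0$ of diagrams of order at
least $q$, with coefficients of total mass $\lesssim1$, such that
\[
\Lambda_J\prec(N^2\Phi)^{1/(8q)}+\eta_0^{1/16}+D^{-1/4}
\]
whenever $K$ is regular and $\Lambda_0\le\rho/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{basic}(i) and the operator Cauchy--Schwarz inequality, we
may put factors $\chi$ on the outside of the first three entries of
(\ref{Lam}), with an error $\lesssim\eta_0^{1/4}$. By Eq.~(\ref{near})
we may then replace each outer $\chi Q$ by $CF_*^{1/2}$. We bound the
$2q$th power of each norm by the trace of the $2q$th power of the
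modulus.

This gives one or two traces with $2q$ chords. In each trace we write
one factor $\im G(y)$ as $y/\eta$ times a long edge, and the others as
differences of resolvents. The prefactors amount to at most $N^2$. We
average the inner letters of the blocks by Wick's theorem, using
$\E_B=\DD+\kappa\E_W$ and the operations above. For the fourth entry we
take its $2q$th power. We integrate over the variables $\log|y_i|$ and
add all terms. The interpolation inequality~(\ref{GN}) converts these
integrals into suprema. Lemma~\ref{basic}(i) then bounds $\sigma$.
\end{proof}

\subsection{The Flow}

Let $H(t)=H+A_{g(t)}$, with a standard Brownian motion $g(t)$. This
matrix has the law of $\sqrt{1+t}\,H$. Put
$\beta_0=\kappa\re\mu_0+\gamma$. We define $K=H(t)-x_t$ by
\begin{equation}\label{flow}
dx_t=b(dH)-\beta_0\,dt,\qquad\eta_t=\eta_0-\kappa\rho\,t,\qquad
|x_0-E|\le C\eta_0 .
\end{equation}
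Each $|y_i|-\eta_t$ is kept constant, and we stop at
$\eta_t=N^{-1+\delta}$. At fixed $l$ the coefficients are bounded and
Lipschitz. We have $dK=dH^\circ+\beta_0dt$. It is overwhelming that $K$
is regular at all times.

\begin{lemma}\label{ito}
The drift of $\Psi$ is $\eta^{-1}(-\kappa\rho\nu\Psi+\sum_ic_i\Psi_i)$.
The sum is finite, the $c_i$ are bounded and deterministic, and each
$\Psi_i$ arises by one of four moves:
\begin{enumerate}
\item a split, which adds a loop and preserves $p$ and $d$;
\item the addition of at least one defect;
\item the addition of a chord, with the loss of at most two defects;
\item a merge, with a factor $D^{-2}$ and the loss of at most two
defects.
\end{enumerate}
No move lowers $p$. Only a merge can lower the rank, and by at most
one.
\end{lemma}

\begin{proof}
Let $b_*$ be the present value of $b$ and $X^\bullet=X-b_*(X)$. Then
$X^\circ=X^\bullet-b(X^\bullet)$ identically. We may thus treat the
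letters as constant, provided that we add the terms with detached
letters. The loop of a detached letter vanishes at the present time.
Such a term therefore contributes only if that loop is differentiated.

A derivative of $G(y)$ in the direction $\sqrt\eta B^\circ$ inserts a
letter. It leaves a long edge in every loop, and it turns a defect or
$\av{\im G}$ into a loop. In the second--order term of It\^o's formula
we write $\E_B=\DD+\kappa\E_W$. The part $\DD$ gives move 3. The part
$\E_W$ gives merges and splits. A split with the two derivatives on
different edges is move 1.

It remains to treat the splits with both derivatives on one edge, and
the first--order terms. If both derivatives fall on the same resolvent,
then for $y>0$ all terms other than merges add up to
\[
\eta\,G(y)\Big(\DD[X^\circ G(y)X^\circ]-\gamma
+\kappa(\av{G(y)}-\mu_0)\Big)G(y).
\]
These are moves 3 and 2, with the required subtraction of $\gamma$.
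Derivatives on two different factors of a pure edge split off a defect.
On the edge $\eta GG^*$ they give the factor $\kappa\av{\im G}$, which
combines with the derivative of the prefactor $\eta$ to
$\kappa(\av{\im G}-\rho)$. This is again move 2. The remaining explicit
powers of $\eta$ give $-\kappa\rho\nu\Psi$.

Splitting and detaching divide a vertex of the graph of loops, and so
do not lower the rank. A merge identifies two vertices.
\end{proof}

Suppose it is overwhelming that $\Lambda_J\le N^{-\alpha}$ on $[s,t]$.
We take expectations in Lemma~\ref{ito} and iterate Duhamel's formula.
Let $u$ count the merges. Moves 2 to 4 increase $3p+3u+d$. At most $2p$
splits can follow each other, since $c\le2p$. After a bounded number of
moves, therefore, one of $p,d,u$ is so large that Lemma~\ref{apriori}
makes the term $O(N^{-A})$. This requires only $J\ge J(A,\alpha)$.

Up to $O(N^{-A})$, then, $\E\Psi(t)$ is a finite sum over sequences of
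moves $\Psi\to\dots\to\Psi'$, of integrals over the times $t_i$ of the
moves. The integrand is bounded by
\begin{equation}\label{duh}
C\,D_t^{-2u}\exp\Big(-\kappa\rho\int_s^t\nu\,\frac{dt'}{\eta_{t'}}\Big)
\,|\E\Psi'(s)|\,\prod_i\frac{dt_i}{\eta_{t_i}} .
\end{equation}
Here $\nu$ is the weight of the diagram present at time $t'$, and
$\int dt/\eta\le C\log N$. We have
\begin{equation}\label{mono}
p'\ge p,\qquad p'+d'/2+u\ge p+d/2,\qquad r'+u\ge r .
\end{equation}
The same formula holds conditionally on the past up to time $s$.

Applied to $b$ itself, the calculation of Lemma~\ref{ito} gives
\begin{equation}\label{db}
db(X)=\eta^{-1/2}\Psi_1(X)\,dt+\Psi_2(X,dH).
\end{equation}
Here $\Psi_1$ and $\Psi_2$ are combinations of diagrams with one and
two unpaired letters. Lemma~\ref{basic}(i) gives
$|\Psi_1(X)|\lesssim\|\tilde X\|$ and
$|\Psi_2(X,Y)|\lesssim\|\tilde X\|\|\tilde Y\|$.

\subsection{Short Times}

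\begin{lemma}\label{short}
For each $\alpha>0$ there is $\alpha'>0$ with the following property.
If $\Lambda_J(s)\prec N^{-\alpha}$ for every $J$, then
$\Lambda_J(t)\prec N^{-\alpha'}$ for every $J$, uniformly in the times
$t\ge s$ with $\eta_t\ge N^{-\alpha'/2}\eta_s$.
\end{lemma}

\begin{proof}
We condition on the past up to $s$. By Lemma~\ref{apriori} there is
$q=q(\alpha,\delta)$ such that $N^{-2\delta u}\Psi'(s)\prec N^{-11}$
whenever $p'+d'/2+u\ge q$. Choose $\alpha'<\alpha$ so that
$\lambda=N^{-\alpha'}$ satisfies
$\lambda^3\ge N^{-1/(2q)}+\eta_0^{1/16}+N^{-\delta/4}$. Fix any large
$J$, and let $T$ be the first time at which $\Lambda_J\ge\lambda$.

Before $T$ we have $\sigma\le\lambda^2$. Eq.~(\ref{db}) and the
Burkholder inequality give $\|b_t-b_s\|\prec\lambda^2\sqrt{\eta_s}$.
Write $H(t)-H(s)=\sqrt{t-s}\,A_g$. A second use of that inequality
gives, for $t\le T$,
\begin{equation}\label{frozen}
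K_t=K_s+\sqrt{t-s}\,\big(A_g-b_s(A_g)\big)+\beta_0(t-s)
+O_\prec(\lambda^2\eta_s).
\end{equation}
Take $\vartheta=\alpha'/10$. Let $\mathcal E$ be the overwhelming event
on which these two bounds hold with a factor $N^\vartheta$, $K$ is
regular, and $K$ moves by at most $N^{-40}$ in any time $N^{-100}$.

We proceed along a grid of times of mesh $N^{-100}$. We claim that each
step increases $\mathbb P(\mathcal E,\,T\le t)$ by at most
$\exp(-N^\vartheta)$. Assume this up to the grid time $t$. Then
Eq.~(\ref{duh}) applies on $[s,t]$, and gives $\E\Phi\le N^{-10}$ in
Lemma~\ref{moments}. With probability at least $1/2$, therefore, the
path lies in $\mathcal E$ and has $T>t$ and $\Lambda_J(t)\le\lambda^2$.
Call such paths good.

By Gaussian isoperimetry, $g$ lies within $N^\vartheta$ of the value
$g'$ of some good path, except with probability $\exp(-N^\vartheta)$.
Consider a path in $\mathcal E$ with $T>t$ and with this property. We
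subtract Eq.~(\ref{frozen}) for the two paths, and replace $b_s$ by the
functional $b'_t$ of the good path. This gives
\[
\|Q'(K_t-K'_t)Q'\|\le CN^{2\vartheta}\lambda^2\eta_s/\eta_t
\le CN^{2\vartheta}\lambda^{3/2}.
\]
By Lemma~\ref{basic}(ii), $\Lambda_J(t)\le\lambda/2$. The path thus
does not stop before the next grid time. This proves the claim and the
lemma.
\end{proof}

\subsection{All Times}

The exponent in Lemma~\ref{short} deteriorates, but the damping in
Eq.~(\ref{duh}) restores it. Fix an integer $a_0$ with
$\eta_0^{a_0}\le1/N$. A loop or defect is \emph{heavy} if all its $y_i$
have the same sign and its weight is at least $a_0$.

\begin{proposition}\label{all}
There is $\alpha>0$ such that at all times, for every $J$ and every
diagram,
\begin{equation}\label{rank}
\Lambda_J\prec N^{-\alpha},\qquad
\Psi\prec\big((\eta_0n^2)^{-1}+D^{-2}\big)^r .
\end{equation}
If $\eta_t\le\eta_0^3$ and $\Psi$ has $j$ heavy factors, then
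\begin{equation}\label{heavy}
\Psi\prec N^{-\alpha p}D^{-j}.
\end{equation}
\end{proposition}

\begin{proof}
We obtain bounds $\prec$ by applying Eq.~(\ref{duh}) to the diagrams
$|\Psi|^{2q}$ and using Markov's inequality.

By Proposition~\ref{init} and Lemma~\ref{short}, we have
$\Lambda_J\le\lambda=N^{-c}$ up to a time $t_1$ with
$\eta_0\le\eta_{t_1}/\eta_0\le N^{-c}$. Expand a diagram with $p$
chords on $[0,t_1]$, and stop the expansion as soon as the weight falls
below $p/2$. The diagram reached at that point has $p'\ge p$ chords and
more than $p'/2$ loops. At least half of these loops have at most eight
letters, so it is $\prec\lambda^{p/16}$. All other terms carry the
damping factor $(\eta_{t_1}/\eta_0)^{p/2}$. Each defect is
$\prec\lambda$. For some $0<\alpha_1\le\delta$ we thus have, at
$t=t_1$,
\begin{equation}\label{linear}
\Psi\prec N^{-\alpha_1(p+d/2)}\quad\hbox{for every diagram.}
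\end{equation}

Suppose that all $\Lambda_J\prec N^{-\alpha''}$ on $[t_1,t]$, with any
$\alpha''>0$. Eqs.~(\ref{duh}) and (\ref{mono}) then carry
(\ref{linear}) from $t_1$ to $t$, with the same $\alpha_1$.
Lemma~\ref{moments} gives $\Lambda_J(t)\prec N^{-\alpha_2}$, where
$\alpha_2$ does not depend on $\alpha''$ or $t$. By Lemma~\ref{short},
the supposition now extends to a time at which $\eta$ is smaller by a
fixed power of $N$. Finitely many such steps prove the first bound in
(\ref{rank}). The second follows from Eq.~(\ref{duh}) with $s=0$,
Eq.~(\ref{mono}), and Lemma~\ref{apriori}(iii).

For (\ref{heavy}) we expand $|\Psi|^{2q}$ on $[t_1,t]$. To each of its
$2qj$ heavy factors we assign a family. It consists of the loops and
defects obtained from that factor by differentiation, splitting and
removal of letters. The new loops of detached letters are not included.
Until a member takes part in a merge, all $y_i$ in the family have one
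sign, and no edge is reduced. The total weight of the family then
cannot decrease, because each operation multiplies it by a
non--negative power of $\eta$. A merge affects at most two families.
Hence $\nu\ge a_0(2qj-2u)_+$ throughout a sequence with $u$ merges.
Since $\eta_t/\eta_{t_1}\le\eta_0$, the contribution of that sequence
is
\[
\prec D^{-2u}N^{-(2qj-2u)_+}N^{-2q\alpha_1p}
\le\big(D^{-j}N^{-\alpha_1p}\big)^{2q}.\qedhere
\]
\end{proof}

\section{Spectral Fluctuations}
\label{fluc}

\subsection{High Derivatives of the Green Function}

Put $a=2a_0$ and
\[
Z(x,y)=\tr\Big(\frac{y}{H-x-iy}\Big)^{a+1},\qquad
\mathcal Y(F)=n\big(\av{F(H)}-\E\av{F(H)}\big).
\]
Let $\mathcal X(f)$ be the real centred Gaussian field with variance
$\Sigma^2(f)$, extended linearly to complex $f$.

\begin{proposition}\label{clt}
For $N^{-1+\delta}\le\eta\le\eta_0^4$, every moment of $Z(E,\eta)$ is
bounded, and $\im\av{(H-E-i\eta)^{-1}}\le C$ is overwhelming. For
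$N^{-1+2\delta}\le\eta\le\eta_0^5$, the field $Z(E+\eta x,\eta y)$
converges in law, locally uniformly in $y>0$, to
$\mathcal X\big((y/(\cdot-x-iy))^{a+1}\big)$. It is asymptotically
independent of $\mathcal Y(F)$ for each fixed polynomial $F$.
\end{proposition}

\begin{proof}
\emph{Along the flow.} Choose the final time by
$\eta_t=\sqrt{1+t}\,\eta$. We follow $U(y)=\av{G(y)^{a+1}}$, $y>0$,
from the time at which the scale is $\eta_0^3$. By Eq.~(\ref{heavy}),
its value at that time contributes $O_\prec(N^{-c})$ to
$N\eta_t^{a+1}U$.

At a time $s$, the drift of $U$ multiplied by $\eta_s^{a+1}$ has three
kinds of terms: heavy loops with a chord, products of two defects one
of which is heavy, and merges. By Proposition~\ref{all} each is
$\prec N^{-c}/D$. The drift therefore contributes $O_\prec(N^{-c})$ as
well.

The bracket of $U(y)$ and $\overline{U(y')}$ has the density
\[
(a+1)^2\,\E_B\,\av{G(y)^{a+2}B^\circ}\av{G(-y')^{a+2}B^\circ}.
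\]
Its part $\DD$ is a diagram with one chord and two heavy loops. In the
part $\kappa\E_W$, the centring produces defects, and
$\av{G(y)G(-y')}=2\rho/(y+y')$ up to defects. The density thus equals
\[
\frac{\kappa}{a!^2N^2}(\partial_y\partial_{y'})^{a+1}\frac{2\rho}{y+y'}
+O_\prec(N^{-2-c}\eta_s^{-2a-3}).
\]
For the bracket of $U(y)$ and $U(y')$ only the error is present. Since
$dy=-\kappa\rho\,ds$, the main term integrates to
$(a!N)^{-2}(\partial_y\partial_{y'})^a(y+y')^{-2}$. This is the
required covariance, because $\mathcal X((\cdot-iy)^{-1})$ has
covariance $(y+y')^{-2}$. The martingale central limit theorem gives
joint convergence at finitely many heights $y\ge\eta_t$, conditionally
on $H(0)$. The Burkholder inequality bounds the moments.

\emph{Fixed energy.} The end point $x_t$ is random, and we must replace
it by $E'=\sqrt{1+t}\,E$. The centroid $\xi=\av{H(0)}$ is Gaussian with
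variance $\asymp n^{-2}$. It is independent of $H^0(\cdot)=H(\cdot)-\xi$.
We run the flow for $H^0$ from the points $x_0^j=jN^{-10}$.
Proposition~\ref{init} is uniform in $x$, so all our estimates apply to
these trajectories.

By Lemma~\ref{basic}(ii), the distance between neighbouring
trajectories is an exponential martingale. Its logarithm has bracket
$\lesssim\int\sigma^2dt/\eta\prec N^{-c}$. Hence
\begin{equation}\label{spacing}
x_t^{j+1}-x_t^j=N^{-10}\big(1+O_\prec(N^{-c})\big).
\end{equation}
Next, $\|b_0\|\prec1/n$ by Eq.~(\ref{grad}) and
Proposition~\ref{init}. The averages of $|\Psi_1(B)|^2$ and
$|\Psi_2(B,B')|^2$ over independent $B,B'$ consist of diagrams of
positive rank and of merges. Eqs.~(\ref{db}) and (\ref{rank}) therefore
give $\|b_s\|\prec1/n+1/(N\sqrt{\eta_s})$. Since $k<m$, it follows that
\begin{equation}\label{displ}
x_t^j-x_0^j+\beta_0t\prec\sqrt{\eta_0}/n+1/N\le N^{-c}/n .
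\end{equation}

Put $\xi_j=E'+\beta_0t-x_0^j$. It is overwhelming that
$E'-\xi\in[x_t^j,x_t^{j+1})$ for some $j$ with $|\xi_j|\le(\log N)/n$.
By Eqs.~(\ref{spacing}) and (\ref{displ}), the probability of a given
such $j$, conditionally on $H^0$, is $(1+o(1))N^{-10}$ times the
density of $\xi$ at $\xi_j$. On that event
\[
H(t)-E'=K_t^j+O(N^{-10}),\qquad H(0)=H^0(0)+\xi_j+o(1/n).
\]
Up to a factor $1+o(1)$ and negligible errors, the law at $E'$ is thus
a deterministic mixture of the laws along the trajectories. The bounds
and the limit law carry over. So does the independence, because
$\mathcal Y(F)$ changes by $o(1)$ in $L^2$ when $H(t)/\sqrt{1+t}$ is
replaced by $H(0)$. Indeed, it is a Gaussian polynomial of fixed
degree, and its variance is bounded by Eq.~(\ref{grad}).

Finally, $y^{-a-1}Z(E+\eta x,\eta y)$ is analytic in $x+iy$. The moment
bounds make these functions tight on compact sets. Every limit is
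determined by its values on the vertical half--line, which we have
identified.
\end{proof}

\subsection{Rigidity and the Dyson--Mehta Law}

The Fourier transform of $(x-i)^{-a-1}$ is a multiple of
$\omega^ae^\omega1(\omega<0)$. We can therefore choose $\psi$, with
$\hat\psi\in C_c^\infty(-2,-1)$, such that for all real Schwartz
functions $\phi$,
\begin{equation}\label{cald}
\tr\phi(H)=\re\int_0^\infty\!\!\int Z(x,y)\,(\psi_y*\phi)(x)\,
\frac{dx\,dy}{y^2}.
\end{equation}
This is Calder\'on's formula, and is checked by Fourier transformation.
We apply it to $\phi=\theta-\theta*\varphi_\Delta$. Then
$\psi_y*\phi=0$ for $y\ge C\Delta$, so that only heights
$y\le\eta_0^4$ occur.

For $x$ in the bulk and $y\ge N^{-1+\delta}$, Proposition~\ref{clt}
bounds the moments of $Z$. For smaller $y$ we use
$|Z|\le y\im\tr(H-x-iy)^{-1}$. The right side increases with $y$, and
so is at most $CN^\delta$. For $x$ away from $E$ we use $|Z|\le N$.

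\begin{proof}[Proof of Theorem~\ref{main}(a)]
Let $\theta$ be a smooth step of width $1/N$ at $E\in I$. For every
$A$,
\[
|\psi_y*\phi(x)|\le C_A\min(1,(Ny)^A)\,(1+|x-E|/y)^{-A}.
\]
By Eq.~(\ref{cald}), every $L^q$ norm of $\tr\phi(H)$ is
$\lesssim N^\delta$. By Proposition~\ref{clt}, it is overwhelming that
each interval of length $N^{-1+\delta}$ near $I$ contains at most
$CN^\delta$ levels. Hence $\tr\phi(H)$ differs by $O(N^\delta)$ from
$\mathcal N(x)-\mathcal N_{\rm sm}(x)$, for all $|x-E|\le1/N$. We take
a union bound over a grid of energies. Since $\delta$ is arbitrary,
(a) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $\eta=L/N$, $\theta(x)=f((x-E)/\eta)$ and $2\delta\le\varepsilon$.
Now
\[
|\psi_y*\phi(x)|\le C_A\min\big(\eta/y,(y/\eta)^A\big)
(1+|x-E|/y)^{-A}.
\]
Consider the part of the integral~(\ref{cald}) outside the region
$\eta/R\le y\le R\eta$, $|x-E|\le R^2\eta$. It tends to zero in every
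$L^q$ as $R\to\infty$, uniformly in $l$. Inside the region,
$\psi_y*\phi=\psi_y*\theta$ for large $l$. Proposition~\ref{clt}
applies there, and Calder\'on's formula for $f$ identifies the limit as
$\mathcal X(f)$.
\end{proof}

\subsection{Fluctuations of the Smooth Part}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
The variable $X_L$ does not involve $\Delta$. We may thus decrease
$\varepsilon$ and assume $\Delta\ge\epsilon_0$. We also normalize
$\int f=1$. With $F_l=\eta^{-1}\theta*\varphi_\Delta$ we have
\[
X_L^{\rm sm}-\E X_L^{\rm sm}=(L/n)\,\mathcal Y(F_l).
\]
The Gaussian Poincar\'e inequality, Eqs.~(\ref{grad}) and (\ref{anti}),
and Lemma~\ref{transfer} give
\begin{equation}\label{poin}
\Var\mathcal Y(F)\le C\,\|\T_1[F'(\HH_\infty)]\Omega\|^2+o(1)
\end{equation}
for all the functions $F$ used below.

By (\ref{C1}), the vector--valued measure
$F\mapsto\T_1[F(\HH_\infty)]\Omega$ has a $C^1$ density near $E$. The
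vector in Eq.~(\ref{poin}) therefore has the same limit for $F=F_l$,
$l\to\infty$, as for $F=\varphi_y(\cdot-E)$, $y\to0$. We approximate the
latter function by a polynomial in the $C^1$ norm. It follows that
$\mathcal Y(F_l)$ is approximated in $L^2$, to any accuracy and for all
large $l$, by $\mathcal Y(F)$ with a fixed polynomial $F$. This
polynomial does not depend on $f$, $L$ or $\varepsilon$.

The variance of $\mathcal Y(F)$ is a bounded rational function of $l$,
so it converges. By Eq.~(\ref{grad}), the gradient of $\mathcal Y(F)$
is $O(1)$ in $L^4$, and the norm of its Hessian is $O(1/n)$ in $L^4$.
By the second--order Poincar\'e inequality~\cite{Chat}, the
total--variation distance to a Gaussian is at most a constant times the
product of these two norms, divided by the variance. Hence
$\mathcal Y(F_l)$ converges, together with its variance, to a Gaussian.
We call that variance $\varsigma(E)^2$. By Proposition~\ref{clt}, the
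limit is independent of the limit in (b).

It remains to show that $\varsigma(E)>0$. The identity equals $A_u$ for
some $u$ with $|u|\le Cn$. Let $S=g\cdot(g-Eu)-\dim g$, so that
$\E S^2\le Cn^2$. Gaussian integration by parts gives
\[
\E\,[S\,\av{F_l(H)}]=\E\av{(H-E)F_l'(H)}\longrightarrow-\varrho(E).
\]
The Cauchy--Schwarz inequality yields $\varsigma(E)\ge c\varrho(E)$.
\end{proof}

\section{Conclusions}
\label{con}

For fixed $2\le k<m$, the bulk spectrum of the embedded unitary
ensemble separates into two parts. One is smooth and depends on the
realization. The other is as stiff as a GUE spectrum, up to a factor
$N^{o(1)}$, and has the same long--range Gaussian fluctuations. If one
unfolds with the ensemble average, the smooth part remains and takes
over at $L\asymp\binom lk$ levels, see Eq.~(\ref{cross}). If one
subtracts the smooth part of each spectrum, the Dyson--Mehta law holds
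on all the scales we have considered. This accounts for the difference
between the two procedures observed in simulations of the orthogonal
ensemble~\cite{Flores}, at least in its unitary counterpart.

The value $2k=m$, at which the shape of the spectrum changes, plays no
role in the proof. What we use is the spectral gap of the second moment
of rank $k-1$. That gap is present for every $k\ge2$ and absent for
free Fermions.

\appendix

\section{Stability of the One--Particle Equation}
\label{appA}

We prove Lemma~\ref{stab}, working on $\wedge^{m-1}\mathbb C^l$. By
Eqs.~(\ref{mde}) and (\ref{weg}), very likely $\|M^{-1}\|\le C$,
$\av v\ge c$, and
\[
-\im M^{-1}=\cS_1[v]+\hat\eta,\qquad\|\hat\eta-\eta\|\le l^{-1/3}.
\]
In this Appendix $w$ denotes the left side, which differs negligibly
from the earlier $w$. Then $v=MwM^*=M^*wM$ holds exactly. The rest of
the argument is deterministic.

Write $\cS_1[X]=\sum_\beta C_\beta XC_\beta$ with Hermitean $C_\beta$.
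The scalar $\cS_1[1]$ is of order one, and we put
$\mathcal R=\cS_1/\cS_1[1]$. By Ref.~\cite{BRW}, the second moment of
rank $k'$ for $m'$ particles has the eigenvalues
$\binom{m'-s}{k'}\binom{l-m'+k'-s}{k'}$, $s=0,\dots,m'$, where $s=0$
belongs to the identity alone. On traceless matrices, therefore,
\begin{equation}\label{gap}
0\le\mathcal R\le\theta_0:=\frac{m-k}{m-1}<1 .
\end{equation}

\subsection{Lower Bound on $w$}

Comparing eigenvalues, we have $MwM^*\ge c\,UwU^*$ for some unitary
$U$. Hence $w\ge c\,\mathcal R[UwU^*]$. Put $X=\log(C/w)\ge0$. Operator
monotonicity and concavity of the logarithm give
$X\le\mathcal R[UXU^*]+C$. For a density matrix $\varpi$ this means
\begin{equation}\label{step}
\tr\varpi X\le\tr\varpi'X+C,\qquad\varpi'=U^*\mathcal R[\varpi]U .
\end{equation}

Let $\mathcal I(\varpi)$ be the entropy relative to the uniform state.
The map $\mathcal R$ is the partial trace onto $m-k$ particles,
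followed by a channel which maps the uniform state to the uniform
state. By strong subadditivity~\cite{LR}, the entropy of the
$j$--particle marginal is concave in $j$. The marginal with $j=m-k$
thus has at least the fraction $\theta_0$ of the entropy of $\varpi$.
Monotonicity of the relative entropy gives
$\mathcal I(\varpi')\le\theta_0\mathcal I(\varpi)+C$.

After $C\log\log l$ steps, therefore, $\mathcal I\le C$. The part of
$\varpi$ which exceeds $A$ times the uniform state then has trace at
most $C/\log A$. We apply Eq.~(\ref{gap}) to the remaining part. For
any fixed $\epsilon>0$, a bounded number of further steps brings
$\varpi$ within $\epsilon$ of the uniform state in trace norm. Starting
from the top eigenvector of $X$, we obtain from Eq.~(\ref{step})
\[
\|X\|\le\av X+\epsilon\|X\|+C\log\log l .
\]
Since $w\le C$ and $\av w\ge c$, a fixed fraction $c'$ of the
eigenvalues of $X$ is bounded. Hence $\av X\le(1-c')\|X\|+C$. With
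$\epsilon=c'/2$ we find $\|X\|\le C\log\log l$. Thus
$\|M\|\le\|w^{-1}\|\lesssim1$, and also $\|v^{-1}\|\lesssim1$.

\subsection{The Linear Equation}

Put $K_{t\beta}=w^{1/2}M_tC_\beta w^{-1/2}$ and
$\Theta[X]=\sum_\beta K_{s\beta}^*XK_{t\beta}$. With
$Z=w^{1/2}Xw^{1/2}$, our equation becomes
$X-\Theta[X]=w^{-1/2}Yw^{-1/2}$. Let $f=w^{1/2}vw^{1/2}$ and
$\|X\|_f^2=\av{fX^*X}$. This norm is equivalent to $\|\cdot\|_2$ up to
logarithms. We have
\[
\sum K_{t\beta}^*K_{t\beta}=1-e_1,\qquad
\sum K_{t\beta}fK_{t\beta}^*=f-e_2,
\]
where $e_1=w^{-1/2}\hat\eta w^{-1/2}$ and
$e_2=w^{1/2}M_t\hat\eta M_t^*w^{1/2}$. Both are positive and of size
$\eta$, up to logarithms. With $X'=\Theta[X]$, expansion of the square
gives
\begin{equation}\label{defect}
\sum_\beta\|XK_{t\beta}-K_{s\beta}X'\|_f^2\le
\|X\|_f^2-\|X'\|_f^2=:\mathcal D .
\end{equation}
The matrix on the left is
$w^{1/2}M_s(X_1C_\beta-C_\beta X_2)w^{-1/2}$, where
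\[
X_1=M_s^{-1}w^{-1/2}Xw^{1/2}M_t,\qquad X_2=w^{-1/2}X'w^{1/2}.
\]
Put $x=\av{X_2}$. By Eq.~(\ref{gap}),
$\sum\|X_1C_\beta-C_\beta X_2\|_2^2\ge
c\|X_1-x\|_2^2+c\|X_2-x\|_2^2$. Hence
\begin{equation}\label{scalar}
\|X'-x\|_f+\|X-x\,w^{1/2}M_sM_t^{-1}w^{-1/2}\|_f\lesssim
\sqrt{\mathcal D}.
\end{equation}

Let $s\ne t$. Then $M_s-M_t=\pm2iv$, and Eq.~(\ref{scalar}) gives
$\|X\|_f^2\lesssim\mathcal D+\|X-X'\|_f^2$. By the parallelogram law,
$(1+\Theta)/2$ has norm at most $1-(\log N)^{-C}$ with respect to
$\|\cdot\|_f$. It is also a contraction in operator norm. In that norm
its $j$th power is therefore bounded by
$\min(1,Ne^{-j(\log N)^{-C}})$. Summing the Neumann series proves
Eq.~(\ref{stabb}) in both norms.

Let $s=t$. We add the completely positive map
$X\mapsto e_1\av{e_2X}/\av{e_2}$ to $\Theta$. Since
$\av{fe_1}=\av{e_2}$, the sum $\tilde\Theta$ is unital and preserves
$\av{fX}$. Eqs.~(\ref{defect}) and (\ref{scalar}) hold for
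$X'=\tilde\Theta[X]$ as well, because the new Kraus operators add only
non--negative terms. As before, the inverse of $1-\tilde\Theta$ on the
subspace $\av{fX}=0$ is $\lesssim1$ in both norms. Our equation implies
$\av{e_2X}=\av{vY}$. Hence
$\|(1-\tilde\Theta)X\|\lesssim\|Y\|$, and $X$ is a scalar up to an
error $\lesssim\|Y\|$. The same identity bounds that scalar by
$\|Y\|+|\av{vY}|/\eta$, up to logarithms. \qed

\section{Bounds on Diagrams}
\label{appB}

We prove Lemma~\ref{apriori}. Let $\phi$ be a Banach--valued function
on a box of fixed dimension with sides at least $\log2$. Suppose that
each derivative of $\phi$ is $\lesssim1$. The Gagliardo--Nirenberg
inequality then gives, for every multi--index $\beta$ and every
$\vartheta>0$,
\begin{equation}\label{GN}
\sup\|\partial^\beta\phi\|\lesssim
\|\phi\|_{L^1}^{1-\vartheta}+\|\phi\|_{L^1}.
\end{equation}
By Lemma~\ref{basic}(i), this applies to the blocks and to
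$\av{G(y)}-\mu_0$, as functions of the variables $\log|y_i|$. A pure
edge of length $a$ is an average of multiples of
$\eta^{a-1}\partial_y^{a-1}G(y)$, and $\im G$ is a difference of
resolvents. Hence every defect is $\prec\lambda$. So is every block
with at most $J$ inner letters and arbitrary edges. For a long edge the
term $\gamma P$ drops out, as it should.

Write each edge as $QUQ$. Then $\|U\|\le1$, and $|U|\le P$ for a long
edge. A loop is $D^{-1}\tr(U_1\tilde X_1\cdots U_j\tilde X_j)$. Since
$\tr P\lesssim D$, it is $\lesssim\prod\|\tilde X_i\|$.

We select some chords. Each of the others is written as
$\E_B-\kappa\E_W$, with its term $\gamma$ if present, and we condition
on its letters. These letters cost only logarithms. There are three
ways to gain from the selected chords.

\emph{Blocks.} Cut each loop at a long edge. A chord whose interval
contains no complete chord and at most $J$ letters forms a block.
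Disjoint blocks give a factor $\lambda$ each, by H\"older's inequality
and the equivalence of moments.

\emph{Forests.} Let the selected chords form a forest in the graph of
loops. We absorb the leaves one at a time, using
\begin{equation}\label{leaf}
\big\|\DD\big[\tilde X\,D^{-1}\tr(Y\tilde X)\big]\big\|
\le\|\DD\,\tilde X\otimes\tilde X\|\,D^{-1}\tr|Y| .
\end{equation}
Each chord of the forest gives a factor $\lambda$.

\emph{Ladders.} Let $R$ chords without terms $\gamma$ join two disjoint
arcs, either in the same or in the opposite order. The loops concerned
can be written as one trace on $\mathbb C^N\otimes\mathbb C^N$, or as
one matrix element of an iteration of
$Y\mapsto\DD\,\tilde XY\tilde X$. The first two entries of (\ref{Lam})
then give the bound $N^2\lambda^R$.

For (i), each of the $c'$ loops contains a complete chord or is joined
to another loop. If half of them contain a chord, we have $c'/2$
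disjoint blocks. Otherwise a spanning forest has at least $c'/4$
chords.

For (ii), put $J_R=(R+2)^3$. Divide each cut loop into consecutive
segments of $J_R$ letters and a remainder. Suppose that some segment
contains no complete chord. If its chords reach $R$ other loops, they
contain a forest of size $R$. Otherwise $(R+2)^2$ of them end in one
arc. By the Erd\H os--Szekeres theorem, $R+2$ of these are ordered
monotonically, and dropping the two extreme ones leaves a ladder.

Suppose instead that every segment contains a chord. If there are $R$
segments, we have $R$ disjoint blocks. If there are fewer, all but
$2RJ_R$ letters lie in loops with fewer than $J_R$ letters. For large
$p$ there are at least $4R$ such loops, and (i) applies.

For (iii), we improve Eq.~(\ref{leaf}). The matrix on its left is
$Q\,\DD[X^\circ\av{QY'QX}]\,Q$, where $Y'$ absorbs the centring and
$\|Y'\|\lesssim\|Y\|$. Proposition~\ref{init} gives
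$\|\T_1[QY'Q]\|\prec\|Y\|$. By Eq.~(\ref{cov}), the part $\E_B$ is
therefore $\prec\|Y\|/(\eta_0n^2)$. The part $\E_W$ is
$\lesssim\|Y\|/D^2$, which is smaller. We apply this along a spanning
forest. \qed

\end{document}
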